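# Wrinkling of low bending and low distortion manifold embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss functional of Braunsmann, Rajković, Rumpf and Wirth trains an encoder on pairs of points at distance below $\epsilon$ on an $m$-dimensional data manifold. To keep the encoder smooth, it adds a bending penalty with weight $\lambda$ to a distortion penalty. We ask whether optimal encoders do wrinkle when this weight is small or zero. For $\lambda=\mu\epsilon^4$ with $\mu\ge0$, we compute the $\Gamma$-limit of the rescaled loss in an unrestricted latent space. Its density is given by a convex cell problem for the spectrum of the wrinkles. If $m\le3$, ten latent dimensions suffice for this limit, and the second difference quotients of optimal encoders converge strongly, even for $\lambda=0$. In every dimension $m\ge4$ there are immersions whose loss is lowered by wrinkles. On certain homogeneous lens spaces of high dimension, all optimal encoders wrinkle.

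## 1 Introduction

An encoder represents a data manifold in a Euclidean latent space, and one often asks it to preserve short distances. This leaves much freedom, since isometric maps can be corrugated on arbitrarily fine scales [12]. Braunsmann, Rajković, Rumpf and Wirth [3, 4] therefore combine two penalties on pairs of points at distance below $\epsilon$. The distortion term compares latent and geodesic distances. The bending term, with weight $\lambda$, compares latent and geodesic midpoints. For fixed $\lambda>0$ and $\epsilon\to0$, they prove Mosco convergence to a local second order energy.

That limit does not tell us what the bending term protects against. For $\epsilon>0$ the distortion term measures chords, so it detects curvature by itself, at order $\epsilon^4$. It might suppress wrinkles without any help. It might also create them, because wrinkles shorten some chords more than others and can even out the error caused by curvature. To our knowledge, the question of which effect prevails has not been raised.

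Limits of nonlocal difference functionals go back to Bourgain, Brezis and Mironescu [2]. The distortion term is a localized relative of the stress in continuous multidimensional scaling [16], and it is also a bond-based peridynamic energy. For the latter, the leading order limit is studied in [1], and rigidity and linearization in [14]. The closest higher order result we know is due to Chambolle, Novaga and Pagliari [5]. They obtain a second order $\Gamma$-limit for the difference between a nonlocal energy and its local limit, for scalar functions and strongly convex integrands. In their setting the $\Gamma$-limit agrees with the Taylor expansion. Our problem is closer in spirit to the derivation of plate theory [7] and to the question of when the Cauchy–Born rule holds for spring networks [8].

In this paper we take $\lambda=\mu\epsilon^4$ with $\mu\ge0$, the scaling at which the two terms compete, and prove the following.

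- Wrinkles enter the limit only through a positive measure on frequency space. Optimizing this measure gives a lower bound for every latent dimension, and the $\Gamma$-limit when the latent dimension is unrestricted (Theorem 1).
- Wrinkles are never advantageous if and only if $m\le3$. In these dimensions the limit is explicit and optimal encoders do not wrinkle, once there are $m(m+3)/2+1$ latent dimensions (Theorem 2). This covers the four data manifolds of [4], where the latent dimension is 16.
- There are closed homogeneous manifolds on which every sequence of almost optimal encoders wrinkles (Theorem 3).

Several tools are borrowed. The spectral description of squared distances is that of von Neumann and Schoenberg [17]. We use Gårding's inequality as in the theory of microlocal defect measures [9]. Recovery sequences combine Nash's spirals [12] with the rank argument of Pataki [13]. The positivity proof for $m\le3$ follows Gasper's idea of reducing to squares of Bessel functions [10].

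Section 2 introduces the rescaled loss and studies the cell problem. Section 3 contains the limit analysis, Section 4 the example, and Section 5 the questions that remain.

## 2 The loss functional for small bending weight

### 2.1 The rescaled loss functional

Let $M$ be a connected, relatively compact open subset of a smooth $m$-dimensional Riemannian manifold $(M_0,g)$, with Lipschitz or empty boundary. Encoders are maps in $L^2_{\rm loc}(M,\mathbb R^l)$. We allow $l=\infty$, with $\mathbb R^\infty=\ell^2$. We write $\langle f\rangle_E$ for the mean of $f$ over $E$, and $B$, $S$ for the unit ball and sphere of $\mathbb R^m$. Tangent spaces are identified with $\mathbb R^m$ by orthonormal frames, and $\epsilon$ tends to zero along a sequence.

We describe a pair of points by its midpoint and direction. Let $\nu$ be the normalized Liouville measure on $\Omega=\{(x,z)\in TM:0<|z|<1\}$, and let $\Omega_K$ be the part of $\Omega$ over a compact set $K\subset M$. Let $(x_t,z_t)$ be the image of $(x,z)$ under the geodesic flow at time $\epsilon t$. Put $x_\pm=x_{\pm1/2}$, and let $\Omega^\epsilon$ be the set where $x_t\in M$ for all $|t|\le\frac12$. The difference quotients of [4] are
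$$
\partial_\epsilon\phi=\frac{\delta\phi}{\epsilon|z|},\quad \delta\phi=\phi(x_+)-\phi(x_-),\qquad
\partial^2_\epsilon\phi=4\,\frac{\phi(x_+)-2\phi(x)+\phi(x_-)}{\epsilon^2|z|^2}.
$$
Since the flow preserves the Liouville measure, the continuous sampling loss of [4] takes the form
$$
\mathcal E^\epsilon[\phi]=\int_{\Omega^\epsilon}\big(\gamma(|\partial_\epsilon\phi|)+\lambda|\partial_\epsilon^2\phi|^2\big)\rho^\epsilon\,d\nu,\qquad \gamma(t)=\frac{(t^2-1)^2}{t^2+c^2},\quad c>0 .
$$
For each of the three sampling strategies considered there, $0\le\rho^\epsilon\le C$ and $\rho^\epsilon\to1$ uniformly on every $\Omega_K$. We use nothing else about the sampling.

Fix $\mu\ge0$, and set $\lambda=\mu\epsilon^4$ and $c_0=(1+c^2)^{-1}$. With the chord error and the strain
$$
h_\epsilon[\phi]=\epsilon^{-4}\big(|\delta\phi|^2-\epsilon^2|z|^2\big),\qquad s_\epsilon[\phi]=|z|^{-2}h_\epsilon[\phi],
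$$
the rescaled loss is
$$
\mathcal I^\epsilon[\phi]:=\epsilon^{-4}\mathcal E^\epsilon[\phi]=\int_{\Omega^\epsilon}\Big(\frac{s_\epsilon^2}{1+c^2+\epsilon^2s_\epsilon}+\mu|\partial_\epsilon^2\phi|^2\Big)\rho^\epsilon\,d\nu. \tag{2.1}
$$
The denominator is at least $c^2$. Encoders $\phi^\epsilon$ are *almost minimizers* if $\mathcal I^\epsilon[\phi^\epsilon]\le\inf\mathcal I^\epsilon+o(1)$.

Suppose that $\phi^\epsilon\to\phi$ in $L^2_{\rm loc}$ with $\phi\in H^2_{\rm loc}$. We call the sequence *unwrinkled* if
$$
|z|^2\partial^2_\epsilon\phi^\epsilon\to\operatorname{Hess}\phi(z,z)\quad\text{in }L^2_{\rm loc}(\Omega),
$$
and otherwise we say that it *wrinkles*. By (3.1) below, a sequence that wrinkles cannot converge in $H^2_{\rm loc}$.

Finally, $\mathcal A$ denotes the set of isometric immersions in $W^{2,4}(M,\mathbb R^l)$, and $q_\phi(x)$ is the quartic form $z\mapsto|\operatorname{Hess}\phi(x)(z,z)|^2$.

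### 2.2 A cell problem for wrinkles

Let $f_\xi(z)=1-\cos(\xi\cdot z)$. Let $\mathcal C_k$ be the set of functions
$$
\psi=e+\sum_{j=1}^ka_jf_{\xi_j},\qquad a_j\ge0,\ \xi_j\in\mathbb R^m, \tag{2.2}
$$
where $e$ is any quadratic form, and let $\mathcal C=\bigcup_k\mathcal C_k$. The form $e$ will describe a small change of metric, and each $f_{\xi_j}$ a wrinkle of frequency $\xi_j/\epsilon$. For functions $h$ on $B$ define
$$
Rh(z)=16\big(4h(z/2)-h(z)\big),\qquad J(h)=\big\langle(c_0h^2+\mu Rh)\,|z|^{-4}\big\rangle_B .
$$
Then $Re=0$ and $Rf_\xi=32f_{\xi/2}^2$, and $R(-q/12)=q$ for quartic forms $q$. The energy densities are
$$
W_k(q)=\inf_{\psi\in\mathcal C_k}J(\psi-q/12),\qquad Q=W_0,\qquad W=\inf_kW_k .
$$
Write $q=q_0|z|^4+q_2|z|^2+q_4$ with $q_j$ harmonic and homogeneous of degree $j$. Orthogonal projection shows that the optimal quadratic form for $Q$ is $e_q=\frac m{12(m+2)}(q_0|z|^2+q_2)$, and that
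$$
Q(q)=\frac{c_0m}{144(m+4)}\Big\langle\frac{4(q_0^2+q_2^2)}{(m+2)^2}+q_4^2\Big\rangle_S+\mu q_0. \tag{2.3}
$$

The functional $J$ is continuous for the norm $\|h\|=\||z|^{-2}h\|_{L^2(B)}+\mu\||z|^{-4}Rh\|_{L^1(B)}$. In this norm $f_\xi$ depends continuously on $\xi$. Likewise
$$
\tilde f_{t,b}=t^{-4}\big(f_{tb}-\tfrac12t^2(b\cdot z)^2\big),\qquad \tilde f_{0,b}=-\tfrac1{24}(b\cdot z)^4,
$$
depends continuously on $(t,b)\in[0,1]\times S$. Letting $t\to0$ in $e+2\tau\tilde f_{t,b}\in\mathcal C_1$ gives
$$
W_1(q)\le Q\big(q+\tau(b\cdot z)^4\big)\qquad(\tau\ge0). \tag{2.4}
$$

Let $\mathcal C^*$ be the set of even $\sigma\in C_c^\infty(B)$ with $\int\sigma\psi\ge0$ for all $\psi\in\mathcal C$. Such $\sigma$ have vanishing second moments. An even function $\psi$ is a *profile* if $|z|^{-2}\psi\in L^2(B)$ and $\int\sigma\psi\ge0$ for all $\sigma\in\mathcal C^*$.

**Lemma 1.** *Every profile $\psi$ satisfies $R\psi\ge0$, and $R\psi\equiv0$ only if $\psi$ is a quadratic form. Moreover, $J(\psi-q/12)\ge W(q)$ for every quartic form $q$.*

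*Proof.* By the bipolar theorem, $\psi$ is the distributional limit of a net in $\mathcal C$. Write its members as
$$
e_i+\int_{[0,1]\times S}\tilde f_{t,b}\,d\tilde\varrho_i+\int_{|\xi|\ge1}f_\xi\,d\varrho_i
$$
with positive measures $\tilde\varrho_i,\varrho_i$. Let $\eta$ be a radial mollifier supported in $\frac12B$. Then $\sigma=2\eta-\eta*\eta$ annihilates quadratic forms, and
$$
\int\sigma f_\xi=(1-\hat\eta(\xi))^2\ge C^{-1}\min(|\xi|^4,1).
$$
Hence the masses of the measures are eventually bounded. Along a subnet, $\tilde\varrho_i\to\tilde\varrho$, and $\varrho_i\to\varrho+a\delta_\infty$ on the one-point compactification. Since $f_\xi\to1$ in distributions as $\xi\to\infty$, the $e_i$ converge too, and
$$
\psi=e+\int\tilde f_{t,b}\,d\tilde\varrho+\int f_\xi\,d\varrho+a,\qquad a\ge0 .
$$
The functions $R\tilde f_{t,b}$, $Rf_\xi$ and $R1$ are positive almost everywhere. This proves the first two claims.

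For the last claim we may assume $\|\psi\|<\infty$, and it suffices to show that $\psi$ lies in the norm closure of $\mathcal C$. The first two summands do, by continuity and compactness. The last two are nonnegative, as are their images under $R$, so each has finite norm. By dominated convergence, $\int f_\xi\,d\varrho$ is the norm limit of its truncations to bounded $\xi$. If $a>0$, then $|z|^{-4}$ is integrable, and $1$ is the norm limit of the means of $f_\xi$ over $n\le|\xi|\le2n$. ∎

**Proposition 1.** *There is $C=C(m,c)$ such that the following holds for nonnegative quartic forms $q$.*

*(a) $W(q)\ge q_0^2/C$.*

*(b) If $m\le3$, then $W(q)=Q(q)$.*

*(c) If $m\ge4$, then $W(q)=Q(q)$ whenever $Cq_0\le\mu$, but $W_1(q)<Q(q)$ for $q=\tau z_1^2z_2^2$ with $\tau>C\mu$.*

*Proof.* The function $h_q=e_q-q/12$ is orthogonal to all quadratic forms for the weight $|z|^{-4}$. Set $D_q(\xi)=\langle h_qf_\xi|z|^{-4}\rangle_B$ and $E(\xi)=\langle Rf_\xi|z|^{-4}\rangle_B$. For $\psi$ as in (2.2),
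$$
J(h_q+\psi)=Q(q)+c_0\langle\psi^2|z|^{-4}\rangle_B+\sum_ja_j\big(2c_0D_q(\xi_j)+\mu E(\xi_j)\big).
$$
Thus $W(q)=Q(q)$ if $2c_0D_q+\mu E\ge0$ everywhere, and $W_1(q)<Q(q)$ otherwise.

*Step 1: the Taylor series of $D_q$.* Fix $b\in S$. For even $n$ let $\omega(n)=\langle(b\cdot z)^n\rangle_S$. The Funk–Hecke formula gives
$$
\langle(b\cdot z)^nq_2\rangle_S=\frac{n\,\omega(n)\,q_2(b)}{n+m},\qquad
\langle(b\cdot z)^nq_4\rangle_S=\frac{n(n-2)\,\omega(n)\,q_4(b)}{(n+m)(n+m+2)}.
$$
Integrating in polar coordinates, we find that $\frac{12}mD_q(tb)$ arises from $1-\cos t$ by multiplying the coefficient of $t^n$, for $n=2,4,\dots$, by
$$
\frac{\omega(n)\,(2-n)\,N(n)}{(n+m-2)(n+m)^2(n+m+2)}, \tag{2.5}
$$
where
$$
N(n)=\tfrac2{m+2}(n+m+2)\big((n+m)q_0+nq_2(b)\big)+n(n+m-2)\,q_4(b).
$$

Call a multiplier vanishing at $n=2$ *positive* if it turns $1-\cos t$ into a nonnegative function. Averaging over dilations shows that positivity is preserved under multiplication by a moment sequence $\int_0^1r^nd\varrho(r)$, $n\ge4$, with $\varrho\ge0$. Examples of moment sequences are $\omega(n)$, $\frac1{n+a}$ and $\frac{n+a'}{n+a}$ for $a'\ge a>-4$, and their sums and products.

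With $y=t/2$, put $j_1=y^{-1}\sin y-\cos y$ and $j_2=(3y^{-2}-1)\sin y-3y^{-1}\cos y$. The double angle formulas show that $2j_1^2$, $2j_2^2$ and $2j_2^2/t^2$ have the multipliers
$$
\pi_1=\frac{2-n}{n+2},\qquad\pi_2=\frac{(2-n)(4-n)}{(n+2)(n+4)},\qquad\pi_3=\frac{n(2-n)}{(n+1)(n+2)(n+4)(n+6)}.
$$
These are therefore positive.

*Step 2: proof of (a).* For $q=|z|^4$, the multiplier (2.5) is a positive multiple of
$$
\pi_1\,\frac{\omega(n)(n+2)}{(n+m-2)(n+m)}.
$$
This is positive if $m\le4$. It is also positive if $m>4$, since then $(n+1)\omega(n)=\langle(z_1^2+z_2^2+z_3^2)^{n/2}\rangle_S$ is a moment sequence. Hence $h_*=h_{|z|^4}$ satisfies
$$
\langle h_*(\psi-q/12)|z|^{-4}\rangle_B\ge q_0\langle h_*^2|z|^{-4}\rangle_B\qquad\text{for all }\psi\in\mathcal C .
$$
The Cauchy–Schwarz inequality gives (a). We have also proved (b) for $m=1$.

*Step 3: proof of (b).* Let $m\in\{2,3\}$. For two particular polynomials $N$, the multiplier (2.5) factors as follows.

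| | $N=n(n+2)$ | $N=(4-n)(n+m-2)$ |
|---|---|---|
| $m=2$ | $\pi_1\frac{\omega(n)}{n+4}$ | $\pi_2\frac{\omega(n)}{n+2}$ |
| $m=3$ | $\pi_3\big(1+\frac1{(n+1)(n+3)}\big)\frac{n+4}{n+3}\frac{n+6}{n+5}$ | $\pi_2\frac{n+2}{n+1}\frac{n+4}{n+3}\frac1{(n+3)(n+5)}$ |

Here we used $\omega(n)=\frac1{n+1}$ for $m=3$. All four entries are positive. Dividing by a linear factor, we see that (2.5) is also positive for $N=n$ and $N=4-n$. It is therefore positive for every affine $N$ with $N(0)\ge0$ and $N(4)\ge0$.

Averaging $q$ over the stabilizer of $b$ in $O(m)$ does not change $N$. On $S$, the average is a polynomial of degree at most two in $u=(b\cdot z)^2$ that is nonnegative on $[0,1]$. It is thus a nonnegative combination of $1$, $u(1-u)$ and a square $(u-\kappa)^2$. The constant was treated in Step 2.

For $u(1-u)$, the triple $(q_0,q_2(b),q_4(b))$ is $(\frac18,0,-\frac18)$ if $m=2$ and $(\frac2{15},\frac2{21},-\frac8{35})$ if $m=3$. This gives, respectively,
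$$
N=\tfrac1{16}\big((4-n)n+2n+8\big),\qquad N=\tfrac4{175}\big(6(4-n)(n+1)+11-n\big),
$$
and both multipliers are positive.

For $(u-\kappa)^2$, the triples are $(\frac38-\kappa+\kappa^2,\frac12-\kappa,\frac18)$ and $(\frac15-\frac23\kappa+\kappa^2,\frac47-\frac43\kappa,\frac8{35})$. Write $N=a\,n(n+2)+L(n)$ with $L$ affine. Then $a=\frac{2q(b)+mq_4(b)}{m+2}>0$ and $L(0)=2mq_0\ge0$. Moreover
$$
L(4)=12\kappa^2-16\kappa+\tfrac{11}2\quad(m=2),\qquad L(4)=\tfrac{78}5\kappa^2-\tfrac{84}5\kappa+\tfrac{866}{175}\quad(m=3),
$$
and both discriminants are negative. Hence $D_q\ge0$ in all cases.

*Step 4: proof of (c).* We have $|h_q|\le Cq_0|z|^2$. For $m\ge4$, this and the orthogonality of $h_q$ give $|D_q(\xi)|\le Cq_0\min(|\xi|^4,1)\le C'q_0E(\xi)$. The first claim follows.

For $q=z_1^2z_2^2$ and $b=e_1$ we have $q_0=\frac1{m(m+2)}$, $q_2(b)=\frac{m-2}{m(m+4)}$ and $q_4(b)=-q_0-q_2(b)$. Therefore
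$$
N(4)=-\frac{2(2m^2-3m-10)}{(m+2)^2}<0\qquad\text{for }m\ge4 .
$$
By (2.5), $D_q(tb)<0$ for small $t>0$. Since $D_q$ is linear in $q$, the second claim follows. ∎

## 3 Analysis of the rescaled loss functional

### 3.1 Preliminaries on difference quotients

Let $\phi\in H^2_{\rm loc}$ and $A_t=\operatorname{Hess}\phi(x_t)(z_t,z_t)$. For almost every $(x,z)\in\Omega^\epsilon$, the curve $\varphi(t)=\phi(x_t)$ satisfies $\varphi''=\epsilon^2A_t$. Hence
$$
|z|^2\partial_\epsilon^2\phi=4\int_{-1/2}^{1/2}\big(\tfrac12-|t|\big)A_t\,dt. \tag{3.1}
$$
The next lemma is a Sobolev version of the classical expansion of chord length (see, e.g., [15]).

**Lemma 2.** *Let $\phi\in W^{2,p}_{\rm loc}$ be isometric, $2\le p<\infty$. On every $\Omega_K$,*
$$
\partial_\epsilon^2\phi\to\frac{A_0}{|z|^2}\ \text{ and }\ \frac{\delta\phi-\varphi'(\pm\frac12)}{\epsilon^2|z|^2}\to\mp\frac{A_0}{2|z|^2}\ \text{ in }L^p,\qquad s_\epsilon[\phi]\to-\frac{q_\phi}{12|z|^2}\ \text{ in }L^{p/2}.
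$$
*If $\phi\in W^{2,p}(M)$, the errors tend to zero in the corresponding norms over $\Omega^\epsilon$.*

*Proof.* The geodesic flow acts continuously on $L^p$. So $|z|^{-2}(A_t-A_0)\to0$ in $L^p$, uniformly in $|t|\le\frac12$. In the global case we extend the Hessian by zero to see this. Taylor's formula gives the first two claims. Since $|\varphi'|=\epsilon|z|$,
$$
h_\epsilon[\phi]=-\frac1{2\epsilon^4}\iint|\varphi'(t)-\varphi'(t')|^2dt\,dt'=-\frac12\iint\Big|\int_t^{t'}A_u\,du\Big|^2dt\,dt',
$$
with $t,t'\in[-\frac12,\frac12]$. The last claim follows from $\iint(t-t')^2=\frac16$. ∎

### 3.2 Sequences of bounded loss

By the parallelogram law, the bending integrand is a linear combination of three chord errors. This gives second order control even for $\mu=0$.

**Lemma 3.** *Let $\mathcal I^\epsilon[\phi^\epsilon]\le C$. Along a subsequence the following holds for all compact $K\subset M$.*

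*(a) The chord errors $h_\epsilon[\phi^\epsilon]$ converge weakly in $L^1(\Omega_K)$ to a function $h$, even in $z$, with $|z|^{-2}h\in L^2(\Omega)$. The functions $|z|^4|\partial^2_\epsilon\phi^\epsilon|^2$ are bounded in $L^1(\Omega_K)$ and converge to $Rh$ in duality with $C_c(\Omega)$. Moreover,*
$$
\liminf\mathcal I^\epsilon[\phi^\epsilon]\ge\big\langle J(h(x,\cdot))\big\rangle_M. \tag{3.2}
$$

*(b) One can write $\phi^\epsilon=v^\epsilon+\epsilon^2r^\epsilon$ with $r^\epsilon$, $dv^\epsilon$ and $\operatorname{Hess}v^\epsilon$ bounded in $L^2(K)$.*

*(c) If $\phi^\epsilon\to\phi$ in $L^2_{\rm loc}$, then $\phi\in H^2_{\rm loc}$ is isometric, and $\epsilon^{-1}\delta(\phi^\epsilon-\phi)\to0$ in $L^2(\Omega_K)$.*

*Proof.* (a) Where $|s_\epsilon|>1/\epsilon$, the first term in (2.1) is at least $|s_\epsilon|/(C\epsilon)$. So this part of $s_\epsilon$ tends to zero in $L^1(\Omega_K)$. Elsewhere the term equals $(c_0+O(\epsilon))s_\epsilon^2$. Weak compactness and lower semicontinuity in $L^2$ give $h$ and the distortion part of (3.2).

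Let $\Theta_\pm(x,z)=(x_{\pm1/4},\frac12z_{\pm1/4})$ describe the two halves of the geodesic. The parallelogram law reads
$$
|z|^4|\partial^2_\epsilon\phi^\epsilon|^2=16\big(2h_\epsilon\circ\Theta_++2h_\epsilon\circ\Theta_--h_\epsilon\big).
$$
The maps $\Theta_\pm$ have constant Jacobian and converge smoothly to $(x,z/2)$. This gives the stated bound and the convergence to $Rh\ge0$. Exhausting $\Omega$ by compact sets yields the bending part of (3.2).

(b) For a radial mollifier $\eta\in C_c^\infty(B)$, put $v^\epsilon(x)=\int\eta(z)\phi^\epsilon(x_+)\,dz$. By symmetry, $r^\epsilon=-\frac18\int\eta\,|z|^2\partial_\epsilon^2\phi^\epsilon\,dz$, which is bounded by (a).

The averaging operator has the kernel $(2/\epsilon)^m\eta(2\epsilon^{-1}\exp_x^{-1}y)$ times a smooth Jacobian, and it fixes constants. Differentiating the kernel in $x$ gives
$$
\nabla^iv^\epsilon(x)=\epsilon^{-i}\int_B\big((-2)^i\nabla^i\eta(z)+O(\epsilon)\big)\big(\phi^\epsilon(x_+)-\phi^\epsilon(x)\big)\,dz,\qquad i=1,2 .
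$$
The last factor has square $\frac14\epsilon^2|z|^2+\epsilon^4h_\epsilon\circ\Theta_+$, so it is $O(\epsilon)$ in $L^2(\Omega_K)$. This bounds everything except the leading term for $i=2$. As $\nabla^2\eta$ is even, that term equals $\frac12\int\nabla^2\eta\,|z|^2\partial^2_\epsilon\phi^\epsilon\,dz$, which is bounded by (a).

(c) By (b) and interpolation, $\phi\in H^2_{\rm loc}$ and $v^\epsilon\to\phi$ in $H^1_{\rm loc}$. Hence $\epsilon^{-1}\delta(\phi^\epsilon-\phi)\to0$ and $\epsilon^{-1}\delta\phi^\epsilon\to d\phi(z)$ in $L^2(\Omega_K)$. Since $\epsilon^{-2}|\delta\phi^\epsilon|^2=|z|^2+\epsilon^2h_\epsilon$, we obtain $|d\phi(z)|=|z|$. ∎

We next show that oscillations on any scale can contribute only a profile. For a weight $\Lambda(\xi)$, let $S(\Lambda)$ be the class of symbols with
$$
|\partial_X^\alpha\partial_\xi^{\alpha'}a|\le C_{\alpha\alpha'}\Lambda(\xi)(1+|\xi|)^{-|\alpha'|},
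$$
and let $a^w$ be the Weyl quantization. We use three facts from [11, Theorems 18.1.13, 18.1.14, 18.5.4].

- Symbols in $S((1+|\xi|)^k)$ give bounded maps $H^s\to H^{s-k}$.
- If $0\le a\in S(1)$, then $(a^wu,u)\ge-C\|u\|_{H^{-1/2}}^2$. This is the sharp Gårding inequality.
- If $a\in S(\Lambda)$ and $a'\in S(\Lambda')$ for slowly varying temperate weights, then $a^wa'^w-(aa')^w$ has its symbol in $S(\Lambda\Lambda'/(1+|\xi|))$.

The constants depend only on finitely many symbol seminorms and on the structural constants of the weights. Applied componentwise, the estimates do not depend on $l$.

**Proposition 2.** *In the situation of Lemma 3(c), $\psi_x=h(x,\cdot)+q_\phi(x)/12$ is a profile for almost every $x$. The subsequence is unwrinkled if and only if almost every $\psi_x$ is a quadratic form.*

*Proof.* Work in a chart with a smooth orthonormal frame $\iota_x$. Take $\sigma\in\mathcal C^*$ and a smooth $\chi\ge0$ compactly supported in the chart. Set
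$$
\mathcal B_\epsilon(u,u')=\epsilon^{-4}\int\chi(x)\sigma(z)\,\delta u\cdot\delta u'\,d\nu,\qquad w^\epsilon=\phi^\epsilon-\phi .
$$
By Lemmas 2 and 3,
$$
\mathcal B_\epsilon(w^\epsilon,w^\epsilon)+2\mathcal B_\epsilon(\phi,w^\epsilon)=\int\chi\sigma\,\big(h_\epsilon[\phi^\epsilon]-h_\epsilon[\phi]\big)\,d\nu\to\int\chi\sigma\psi_x\,d\nu. \tag{3.3}
$$
We show that this limit is nonnegative. After multiplying by a cutoff, we may regard all maps as compactly supported in $\mathbb R^m$.

Change variables to $X=(x_++x_-)/2$ and $Z=(x_+-x_-)/\epsilon$. This transformation is smooth and even in $\epsilon$, and it equals $(x,\iota_xz)$ at $\epsilon=0$. So $\chi\sigma\,d\nu$ becomes $(\Sigma(X,Z)+O(\epsilon^2))\,dX\,dZ$, where $\Sigma\in C_c^\infty$ is $\sigma(\iota_X^{-1}Z)$ times a nonnegative function of $X$. By Lemma 3(c), the $O(\epsilon^2)$ term contributes $o(1)$ to (3.3).

Expanding the differences, the remaining form is $((a_\epsilon^w+V_\epsilon)u,u')$, where
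$$
a_\epsilon(X,\xi)=\frac2{\epsilon^4}\int\Sigma(X,Z)\big(1-\cos(\epsilon\xi\cdot Z)\big)dZ,\qquad
V_\epsilon(X)=\frac2{\epsilon^4}\int\big(\Sigma(X-\tfrac\epsilon2Z,Z)-\Sigma(X,Z)\big)dZ .
$$
We have $a_\epsilon\ge0$ because $\sigma\in\mathcal C^*$. The moments of $\Sigma(X,\cdot)$ of orders one, two and three vanish for every $X$. By Taylor's formula $V_\epsilon$ is uniformly bounded, so it also contributes $o(1)$.

As a function of $\epsilon\xi$, the symbol $\epsilon^4a_\epsilon$ is a constant plus a Schwartz function, and it vanishes to fourth order at zero. Hence $a_\epsilon$ is uniformly bounded in $S(\Lambda_\epsilon^2)$, where
$$
\Lambda_\epsilon(\xi)=\frac{1+|\xi|^2}{1+\epsilon^2|\xi|^2}.
$$
These weights are uniformly slowly varying and temperate. We denote the corresponding Fourier multipliers by the same letter. Then the symbol of $P_\epsilon=\Lambda_\epsilon^{-1}a^w_\epsilon\Lambda_\epsilon^{-1}$ is the sum of a nonnegative element of $S(1)$ and an element of $S((1+|\xi|)^{-1})$, both uniformly bounded.

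By Lemma 3(b), $u^\epsilon=\Lambda_\epsilon w^\epsilon$ is bounded in $L^2$. It tends to zero in $H^{-2}$, and hence in $H^{-1/2}$. Therefore
$$
(a_\epsilon^ww^\epsilon,w^\epsilon)=(P_\epsilon u^\epsilon,u^\epsilon)\ge-C\|u^\epsilon\|_{H^{-1/2}}^2\to0 .
$$
The mixed term is $(P_\epsilon\Lambda_\epsilon\phi,u^\epsilon)$. Here $\Lambda_\epsilon\phi$ converges in $L^2$, and $P_\epsilon$ is uniformly bounded on $L^2$ and on $H^{1/2}$. Approximating the limit of $\Lambda_\epsilon\phi$ by elements of $H^{1/2}$ shows that the mixed term tends to zero.

Thus the limit in (3.3) is nonnegative. The first claim follows by varying $\chi$ and letting $\sigma$ run through a countable subset of $\mathcal C^*$ that is dense for the uniform norm.

Finally, $|z|^2\partial^2_\epsilon\phi^\epsilon\rightharpoonup\operatorname{Hess}\phi(z,z)$ in $L^2_{\rm loc}(\Omega)$, as one sees by moving the second difference onto a test function. By Lemma 3(a), the squared difference of the two sides converges to $Rh-q_\phi=R\psi_x$ in duality with $C_c(\Omega)$. Lemma 1 gives the second claim. ∎

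### 3.3 The limit for vanishing sampling radius and bending weight

Put $l_0=m(m+3)/2+1$. Define $\mathcal I[\phi]=\langle W(q_\phi)\rangle_M$ for $\phi\in\mathcal A$, and $\mathcal I[\phi]=\infty$ otherwise.

**Theorem 1** ($\Gamma$-convergence). *Let $m\ge1$ and $\mu\ge0$.*

*(i) If $\phi^\epsilon\to\phi$ in $L^2_{\rm loc}$, then $\liminf\mathcal I^\epsilon[\phi^\epsilon]\ge\mathcal I[\phi]$. For unwrinkled sequences the same holds with $Q$ in place of $W$. If $l<\infty$, sequences of bounded loss are precompact in $L^2_{\rm loc}$ up to translations.*

*(ii) If $l\ge l_0+2k$ and $\phi\in\mathcal A$, there are $\phi^\epsilon\in H^2(M,\mathbb R^l)$ converging uniformly to $\phi$ with*
$$
\limsup\mathcal I^\epsilon[\phi^\epsilon]\le\langle W_k(q_\phi)\rangle_M .
$$

*In particular, for $l=\infty$ the functionals $\mathcal I^\epsilon$ $\Gamma$-converge to $\mathcal I$ in $L^2_{\rm loc}$.*

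#### Proof of the liminf property

Pass to a subsequence that realizes a finite lower limit and satisfies Lemma 3. By (3.2), Proposition 2 and Lemma 1,
$$
\liminf\mathcal I^\epsilon[\phi^\epsilon]\ge\langle J(\psi_x-q_\phi/12)\rangle_M\ge\langle W(q_\phi)\rangle_M. \tag{3.4}
$$
Proposition 1(a) gives $\operatorname{Hess}\phi\in L^4(M)$, so $\phi\in\mathcal A$. For an unwrinkled sequence the $\psi_x$ are quadratic forms, and the middle term is at least $\langle Q(q_\phi)\rangle_M$. Precompactness follows from Lemma 3(b) and the theorems of Poincaré and Rellich.

#### Proof of the limsup property

Let $A=\operatorname{Hess}\phi$. Since $\phi$ is isometric, $A$ takes values in the normal spaces. The normal projection belongs to $W^{1,4}\cap L^\infty$.

*Step 1: the ansatz.* Fix $\beta\ge0$ and finitely many phases $\theta_j\in C^\infty(M_0)$. Fix compactly supported normal fields in $W^{1,4}\cap L^\infty$, namely a real field $b_0$ and complex fields $b_j$. Put
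$$
\tilde w=b_0+\operatorname{Re}\sum_jb_je^{i\theta_j/\epsilon},\qquad\phi^\epsilon=(1-\beta\epsilon^2)\phi+\epsilon^2w,
$$
where $w$ is obtained from $\tilde w$ by mollifying all amplitudes at scale $\epsilon^{3/2}$. Write $\xi_j=d\theta_j$ and $B_j=b_je^{i\theta_j/\epsilon}$. Up to errors tending to zero in $L^4$,
$$
dw=d\tilde w,\qquad\epsilon\,dw=-\sum_j\operatorname{Im}B_j\,\xi_j,\qquad\epsilon^2\operatorname{Hess}w=-\sum_j\operatorname{Re}B_j\,\xi_j\otimes\xi_j. \tag{3.5}
$$
The chord error is
$$
h_\epsilon[\phi^\epsilon]=(1-\beta\epsilon^2)^2h_\epsilon[\phi]-(2\beta-\beta^2\epsilon^2)|z|^2+2(1-\beta\epsilon^2)\epsilon^{-2}\delta\phi\cdot\delta w+|\delta w|^2 .
$$
Since $|\delta\phi|\le\epsilon|z|$, the first relation in (3.5) lets us replace $w$ by $\tilde w$ in the mixed term. As $\tilde w(x_\pm)\perp\varphi'(\pm\frac12)$, Lemma 2 turns that term into $-A(z,z)\cdot(\tilde w(x_+)+\tilde w(x_-))$.

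Now integrate (3.5) along the geodesic, using $\theta_j(x_t)/\epsilon=\theta_j(x)/\epsilon+t\xi_j\cdot z+O(\epsilon)$. We find that $s_\epsilon[\phi^\epsilon]-|z|^{-2}\mathsf h$ and $\partial^2_\epsilon\phi^\epsilon-|z|^{-2}\mathsf a$ tend to zero in $L^2(\Omega^\epsilon)$, where
$$
\mathsf h=-\frac{q_\phi}{12}-2\beta|z|^2-2A(z,z)\cdot\Big(b_0+\sum_j\operatorname{Re}B_j\cos\frac{\xi_j\cdot z}2\Big)+4\Big|\sum_j\operatorname{Im}B_j\sin\frac{\xi_j\cdot z}2\Big|^2,
$$
$$
\mathsf a=A(z,z)-8\sum_j\operatorname{Re}B_j\,f_{\xi_j/2},
$$
and all coefficients are evaluated at $x$.

For pointwise data $d=(b_0,(b_j,\xi_j)_j)$, let $F(A,d)$ be the maximum of $\langle(c_0\mathsf h^2+\mu|\mathsf a|^2)|z|^{-4}\rangle_B$ over all phases $B_j=b_je^{i\vartheta_j}$. This function is continuous, and it is at most $C(1+|A|^4)$ for bounded data. Since $|\mathsf h|\le C(1+|A|^2)|z|^2$, the functions $s_\epsilon^2$ are equi-integrable. Thus (2.1) yields
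$$
\limsup\mathcal I^\epsilon[\phi^\epsilon]\le\langle F(A,d)\rangle_M. \tag{3.6}
$$

*Step 2: data at a point.* Let $G(x)$ be the infimum of $F(A(x),d)$ over data with amplitudes normal at $x$. We claim that
$$
G(x)\le J(\psi-q_\phi(x)/12)\quad\text{if $\psi\in\mathcal C_k$ is as in (2.2) and }e+2\beta|z|^2\ge0. \tag{3.7}
$$
Let $U$ be the space of quadratic forms $b\cdot A(z,z)$ with $b$ normal. Its dimension $r$ equals that of the span of the values of $A$. The nonnegative forms in $e+2\beta|z|^2+U$ make up a nonempty closed convex set without lines. Choose an extreme point $P=e+2\beta|z|^2+2b_0\cdot A$, and let $p$ be its rank.

By extremality, no nonzero element of $U$ is supported on the range of $P$. So $p(p+1)/2+r\le m(m+1)/2$. As $2p\le p(p+1)/2+1$, we get $m+r+2(p+k)\le l$. Hence there are orthonormal normal vectors $n_j,n_j'$, $1\le j\le p+k$, orthogonal to the values of $A$.

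The form $P$ is a sum of $p$ squares, and $(\zeta\cdot z)^2=\lim_{t\to0}2t^{-2}f_{t\zeta}$ in norm. Therefore $\psi$ is a norm limit of functions
$$
\psi'=-2\beta|z|^2-2b_0\cdot A+\sum_{j=1}^{p+k}a_jf_{\xi_j}.
$$
Choose $b_j=\sqrt{a_j/2}\,(n_j+in_j')$. Then $\mathsf h=\psi'-q_\phi/12$ and $|\mathsf a|^2=R\mathsf h$ for all phases. This proves (3.7).

*Step 3: choice of $\beta$.* Fix $\eta>0$ and $T\ge1$ with $\langle|A|^41_{\{|A|>T\}}\rangle_M<\eta$. For $q$ in a bounded set, nearly optimal $\psi$ have bounded $\||z|^{-2}\psi\|_{L^2}$. The corresponding functions $q\mapsto J(\psi-q/12)$ are thus uniformly Lipschitz on that set. So finitely many $\psi\in\mathcal C_k$ suffice to attain $W_k(q_\phi)$ up to $\eta$ on $\{|A|\le T\}$. For large $\beta$, (3.7) gives $G\le W_k(q_\phi)+\eta$ there.

On $\{|A|>T\}$ we have $G\le C|A|^4$, with $C$ independent of $\beta$ and $T$. Indeed, either (3.7) applies to $\psi=e_{q_\phi}$, or $\beta\le C|A|^2$ and we take $d=0$. Altogether $\langle G\rangle_M\le\langle W_k(q_\phi)\rangle_M+C\eta$.

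*Step 4: patching.* Take amplitudes that are normal projections of constant vectors from a countable dense set. Take phases from a countable family whose differentials are dense in every cotangent space. This gives global data $d^1,d^2,\dots$ with $G=\inf_iF(A,d^i)$. By monotone convergence there is a finite measurable partition $(E_i)$ of $M$ with
$$
\sum_i\langle1_{E_i}F(A,d^i)\rangle_M\le\langle G\rangle_M+\eta .
$$
Multiply the amplitudes of $d^i$ by $\chi_i\in C_c^\infty(M,[0,1])$ and superpose the results. As $\chi_i\to1_{E_i}$ almost everywhere, the right-hand side of (3.6) converges to the sum above, by dominated convergence. A diagonal argument in $\eta$ proves (ii).

The last assertion of the theorem follows from $Q\ge W_k\downarrow W$ and one more diagonal argument. ∎

**Theorem 2** (the critical dimension). *Let $\mu\ge0$.*

*(i) Let $m\le3$ and $l_0\le l<\infty$. Then $\mathcal I^\epsilon$ $\Gamma$-converges to the functional given by $\langle Q(q_\phi)\rangle_M$ on $\mathcal A$ and by $\infty$ elsewhere. If $\mathcal A\ne\emptyset$, almost minimizers converge, up to translations and subsequences, to a minimizer of this functional, and they are unwrinkled.*

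*(ii) Let $m\ge4$ and $l\ge l_0+2$. Then there are a manifold $M$, a smooth $\phi\in\mathcal A$ and encoders $\phi^\epsilon\to\phi$ with $\limsup\mathcal I^\epsilon[\phi^\epsilon]<\langle Q(q_\phi)\rangle_M$. Their loss is asymptotically smaller than that of every unwrinkled sequence with limit $\phi$.*

*Proof.* (i) Theorem 1 with $k=0$ and Proposition 1(b) give the $\Gamma$-limit. Convergence of almost minimizers and of their losses follows in the standard way.

Along any subsequence as in Lemma 3, equality then holds in (3.4). So for almost every $x$, both $\psi_x$ and $e_{q_\phi}$ minimize $\psi\mapsto J(\psi-q_\phi/12)$ over the convex set of profiles. Strict convexity gives $\psi_x=e_{q_\phi}$. By Proposition 2 the subsequence is unwrinkled, and hence so is the whole convergent sequence.

(ii) Let $M$ be the graph of $\frac12\sqrt\tau\,x_1x_2$ over a small ball in $\mathbb R^m$, and let $\phi$ be the inclusion. At the origin, $q_\phi=\tau z_1^2z_2^2$. For $\tau$ as in Proposition 1(c), upper semicontinuity of $W_1$ gives $W_1(q_\phi)<Q(q_\phi)$ on $M$. Now apply Theorem 1. ∎

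**Remark 1.** For fixed $\epsilon$ the loss is continuous on $H^2(M,\mathbb R^l)$. Theorems 2 and 3 therefore also hold for almost minimizers within any class of encoders that is dense in $H^2$. They require optimality of $\mathcal E^\epsilon$ up to $o(\epsilon^4)$, and they say nothing about whether training reaches this accuracy.

## 4 A manifold on which optimal encoders wrinkle

In Theorem 2(ii) the limit immersion is prescribed. An optimal encoder might still avoid wrinkles by choosing a different immersion. We now show that this is not always possible.

Let $m=2n+1$, and let $M$ be the quotient of $S^{2n+1}\subset\mathbb C^{n+1}$ by the 24th roots of unity. Let $T(x)=ix$. Write tangent vectors as $z=Z+vT$ with $Z\perp\mathbb Cx$, and give $M$ the Berger metric
$$
|z|^2=|Z|^2+z_m^2,\qquad z_m=\sqrt8\,v .
$$
The group $U(n+1)$ acts transitively by isometries. For $\phi\in\mathcal A$, the average of $q_\phi$ over this group has the form
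$$
q^\alpha=\alpha_1|Z|^4+\alpha_2|Z|^2z_m^2+\alpha_3z_m^4,\qquad\alpha=\alpha(\phi)\in\mathbb R^3 .
$$

**Lemma 4.** *Every $\phi\in\mathcal A$ satisfies $\alpha_1\ge26$ and $\alpha_2\ge112$, and $\alpha_2=112$ implies $\alpha_3=72$. The map*
$$
\phi_*(x)=\big(x^{\otimes24}/\sqrt{72},\ x\otimes\bar x/\sqrt3\big)
$$
*is an isometric embedding with $q_{\phi_*}\equiv q^{(26,112,72)}$.*

*Proof.* We recall the following from [6]. The spaces $\mathcal H^{p,p'}$ of spherical harmonics of bidegree $(p,p')$ are pairwise inequivalent irreducible $U(n+1)$-modules that span $L^2$. Put $\kappa=p-p'$ and $y=p+p'+2pp'/n$, and let $u\in\mathcal H^{p,p'}$ have mean square one. Then $Tu=i\kappa u$, and the horizontal Laplacian of $u$ is $-2nyu$. The complex linear and antilinear parts of its horizontal differential have mean squares $n(y+\kappa)$ and $n(y-\kappa)$.

For the metric $|Z|^2+\tau v^2$, horizontal great circles and fibres are geodesics, and $\nabla_ZT=\tau\,iZ$. With $\operatorname{Hess}_0$ the round Hessian, it follows that
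$$
\operatorname{Hess}u(z,z)=\operatorname{Hess}_0u(Z,Z)+2v\big(ZTu-\tau\,du(iZ)\big)+v^2T^2u .
$$
Averaged over $x$ and unit $Z$, the squared modulus of the bracket is $(\kappa^2+\tau^2)y-2\tau\kappa^2$.

By Bochner's formula, $\operatorname{Hess}_0u$ has mean square $(2ny+\kappa^2)(2ny+\kappa^2-2n)$. Subtracting its vertical and mixed entries, which are given by the case $\tau=1$, leaves $4n^2y^2-4n(n+1)y+6n\kappa^2$ for the horizontal block. For a symmetric form $L$ on $\mathbb R^{2n}$, the spherical mean of $|L(Z,Z)|^2$ is $(2|L|^2+|\operatorname{tr}L|^2)/(4n(n+1))$. So for $\tau=8$ the group average of $|\operatorname{Hess}u(z,z)|^2$ is
$$
\Big(\frac{3ny^2+3\kappa^2}{n+1}-2y\Big)|Z|^4+(6\kappa^2y+256y-64\kappa^2)|Z|^2v^2+\kappa^4v^4 .
$$

Let $a=a_{p,p'}$ be the mean square of the component of $\phi$ in $\mathcal H^{p,p'}$. By Schur's lemma, different components do not interact in invariant Hermitian forms. Isometry gives $\sum ay=1$ and $\sum a\kappa^2=8$. Consequently
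$$
\alpha_1=\frac{3n\sum ay^2+24}{n+1}-2,\qquad\alpha_2=\frac34\sum a\kappa^2y-32,\qquad\alpha_3=\frac1{64}\sum a\kappa^4 .
$$
Only multiples $\kappa$ of 24 occur. A nonconstant component therefore has either $\kappa=0$ and $y\ge y_0:=2+2/n$, or $y\ge|\kappa|\ge24$. In both cases
$$
y^2\ge y_0y+(1-y_0/24)\kappa^2,\qquad\kappa^2y\ge24\kappa^2 .
$$
Summation gives $\alpha_1\ge26$ and $\alpha_2\ge112$. Equality in the latter forces $\kappa^2\in\{0,576\}$ for all components present, and then $\alpha_3=72$.

Finally, $|d\phi_*(z)|^2=\frac1{72}(24|Z|^2+576v^2)+\frac23|Z|^2=|z|^2$, and $\phi_*$ is injective on $M$ and equivariant. Its nonconstant components have bidegrees $(24,0)$, $(0,24)$ and $(1,1)$. For these, both inequalities are equalities. ∎

Thus no isometric immersion can raise $\alpha_3$ above 72 without also raising $\alpha_2$. By (2.4), wrinkles along the fibres can.

**Theorem 3** (wrinkling of minimizers). *Let $m$ be odd and sufficiently large, and let $\mu\ge0$. If $\mu>0$, multiply the metric of $M$ by a sufficiently small constant. Then for all sufficiently large $l<\infty$,*
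$$
\limsup_{\epsilon\to0}\,\inf\mathcal I^\epsilon<\langle Q(q_\phi)\rangle_M\qquad\text{for every }\phi\in\mathcal A. \tag{4.1}
$$
*Every sequence of almost minimizers is precompact in $L^2$ up to translations, and each convergent subsequence wrinkles. In particular, none converges in $H^2$.*

*Proof.* Multiplying the metric by $r^2$ replaces $q_\phi$ by $r^{-2}q_\phi$. Up to a common factor in $Q$ and $W_1$, this amounts to replacing $\mu$ by $\mu r^2$. So it suffices to treat the given metric with small $\mu$.

First let $\mu=0$. Put $u=z_m^2$ and $\zeta=\alpha_1-\alpha_2+\alpha_3$. On $S$, the harmonic components of $q^\alpha$ are
$$
q_0=\alpha_1+\frac{\alpha_2-2\alpha_1}m+\frac{3\zeta}{m(m+2)},\qquad q_2=\Big(\alpha_2-2\alpha_1+\frac{6\zeta}{m+4}\Big)\Big(u-\frac1m\Big),
$$
$$
q_4=\zeta\Big(u^2-\frac{6u}{m+4}+\frac3{(m+2)(m+4)}\Big).
$$
As $m\to\infty$, the two polynomials in $u$ have mean squares asymptotic to $2m^{-2}$ and $24m^{-4}$. Let $\tilde Q(\alpha)$ be the spherical mean in (2.3) for $q=q^\alpha$. Then, locally uniformly in $\alpha$,
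$$
m^2\partial_1\tilde Q\to8\alpha_1,\qquad m^3\partial_2\tilde Q\to8\alpha_1,\qquad m^4\partial_3\tilde Q\to24(3\alpha_1-2\alpha_2+2\alpha_3).
$$
At $\alpha=(26,112,\tau)$ the last limit is $48(\tau-73)$.

Fix a large $m$. On the segment $72\le\tau\le74$, the first two partial derivatives of $\alpha\mapsto Q(q^\alpha)$ are positive, and the third changes sign. This persists for small $\mu>0$. Let $\alpha^*=(26,112,\tau^*)$, with $\tau^*>72$, be the point where the third derivative vanishes. By strict convexity, $\alpha^*$ is the unique minimizer of $Q(q^\alpha)$ on $\{\alpha_1\ge26,\ \alpha_2\ge112\}$.

By Lemma 4, $\alpha(\phi)$ lies in this set and differs from $\alpha^*$ for every $\phi\in\mathcal A$. Take $l\ge l_0+2$ large enough to contain $\phi_*$. Theorem 1(ii), inequality (2.4) and Jensen's inequality give
$$
\limsup_{\epsilon\to0}\,\inf\mathcal I^\epsilon\le W_1\big(q^{(26,112,72)}\big)\le Q(q^{\alpha^*})<Q(q^{\alpha(\phi)})\le\langle Q(q_\phi)\rangle_M .
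$$
This is (4.1). By Theorem 1(i), almost minimizers are precompact up to translations, their limits lie in $\mathcal A$, and an unwrinkled subsequence would contradict (4.1). ∎

## 5 Some open questions

The dimension three is sharp for prescribed immersions, but our example for minimizers needs a large dimension. We do not know whether minimizers can wrinkle already for $m=4$, nor which wavelengths they select.

For $m\ge4$ and finite $l$, Theorem 1 only bounds the limit density between $W$ and $W_k$. It would give the exact limit if the cell problem could always be solved with a bounded number of frequencies. For $l<l_0$ we have only the lower bound.

Finally, Proposition 1 uses that the sampling is asymptotically uniform on a ball. Other sampling densities change the multiplier (2.5) and may change the critical dimension. It would be useful to characterize the densities that rule out wrinkles without a bending term.
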